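\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Variance asymptotics in a directed ERGM]{A short proof of the variance asymptotics in the directed edge--star exponential random graph model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For the directed exponential random graph model with edges and outward $p$-stars, at fixed parameters, Aristoff and Zhu found the asymptotic variances and covariance of the edge and star densities. There are three regimes: off the phase transition curve, on the curve, and at its critical endpoint. We give a short, self-contained proof in which all three come from one application of dominated convergence. It needs no error bound for a Riemann sum, no shrinking window, no higher order Laplace expansion and no Yang--Lee argument. The same limit gives the free energy and the limiting edge probabilities.
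\end{abstract}

\maketitle

\section{Introduction}

An exponential random graph model (ERGM) weights each graph by the exponential of a linear combination of subgraph counts. Chatterjee and Diaconis~\cite{CD} gave a variational formula for the free energy of dense undirected models. From it, Radin and Yin~\cite{RY} showed that certain two-parameter families have a curve of first order phase transitions ending in a critical point.

The free energy does not determine the size of the fluctuations on such a curve. Aristoff and Zhu~\cite{AZ} computed that size, with exact constants, for a directed model built from edges and outward stars. The purpose of this note is to give a simpler proof of their result.

\subsection{The model}
Throughout, the integer $p\ge2$ and the real numbers $\beta_1,\beta_2$ do not depend on $n$. A directed graph on $n$ nodes, with loops permitted, is a matrix $X=(X_{uv})\in\{0,1\}^{n\times n}$. Its densities of edges and of outward $p$-stars are
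\[
e(X)=n^{-2}\sum_{u,v}X_{uv},\qquad
s(X)=n^{-p-1}\sum_{u,v_1,\dots,v_p}X_{uv_1}\cdots X_{uv_p}.
\]
The model is the probability measure
\begin{equation}\label{model}
\mathbb P_n(X)=Z_n^{-1}\exp\left[n^2\left(\beta_1e(X)+\beta_2s(X)\right)\right].
\end{equation}
Put $\psi_n=n^{-2}\log Z_n$. The \emph{free energy} is $\psi=\lim_n\psi_n$. The Hessian of $\psi_n$ in $(\beta_1,\beta_2)$ is $n^2$ times the covariance matrix of $(e(X),s(X))$, and the problem is to find its asymptotics.

\subsection{Earlier proofs}
As observed in~\cite{AZ}, the rows of $X$ are independent. The problem therefore concerns a single random variable $\xi$, the fraction of ones in a row. The proof in~\cite{AZ} evaluates $\mathbb E[\xi^2]$ and $(\mathbb E\xi)^2$ separately and then subtracts. At the critical point the leading terms cancel, so the proof requires a quantitative comparison of sums with integrals, a Laplace expansion to second order, and identities among the coefficients of that expansion. Off the curve the cancellation is finer than the precision of those estimates. There, limits and derivatives are interchanged by appeal to arguments of Yang and Lee~\cite{YL}.

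A row of $X$ is a mean-field spin system, and the closest other arguments we know are in that literature. Ellis and Newman~\cite{EN} use a Gaussian transform, which needs a quadratic interaction. Mukherjee, Son and Bhattacharya~\cite{MSB} treat the corresponding three regimes of the $p$-spin Curie--Weiss model. For each regime they prove a concentration lemma on a shrinking window, followed by a lemma approximating the partition function through an integral; see also~\cite{CMO}. Can and R\"ollin~\cite{CR} obtain concentration estimates and Wasserstein bounds for general mean-field interactions. These papers give information that we do not seek, such as rates of convergence or limits under moving parameters.

\subsection{The present proof}
When $\xi$ concentrates at one point, we center the statistics at that point before estimating anything. No leading terms then cancel, so a limit without a rate is enough. Since no rate is needed, the sum over out-degrees does not have to be approximated by an integral. After rescaling it is exactly the integral of a step function, and dominated convergence applies on a fixed neighborhood of each peak. A single statement, Proposition~\ref{limit}, thus replaces the concentration estimates, the Riemann sum estimates and the Laplace expansions, in all regimes and for all entries of the Hessian.

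The tools are classical. Proposition~\ref{limit} is a form of Laplace's method for sums~\cite{dB}, and Stirling's formula was combined with dominated convergence for the critical Curie--Weiss model by Simon and Griffiths~\cite{SG}. The discrete Laplace theorem of Helton, Hughes and Schlosser~\cite{HHS} also works on fixed neighborhoods. It corresponds to the case $m=2$, $r=0$ of Proposition~\ref{limit}, which gives the variances only in the regime with two peaks. Our contribution is to reduce the whole result of~\cite{AZ} on variances to one limit of this elementary kind.

Section~\ref{results} states the theorems, Section~\ref{estimates} states the identity and the limit on which they rest, and Section~\ref{proofs} contains the proofs.

\section{Notation and results}\label{results}

Write $\partial_i=\partial/\partial\beta_i$, $T_1(x)=x$ and $T_2(x)=x^p$. With the conventions $0\log0=0$ and $0^0=1$, define
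\[
\ell(x)=\beta_1x+\beta_2x^p-x\log x-(1-x)\log(1-x),\qquad
\ell^*=\max_{x\in[0,1]}\ell(x).
\]
The free energy is given by the following result, which is \cite[Theorem~1]{AZ}.

\begin{theorem}\label{free}
For all $\beta_1,\beta_2$ we have $\psi_n=\ell^*+O(n^{-1}\log n)$. In particular, $\psi=\ell^*$.
\end{theorem}

A \emph{maximizer} will always mean a global maximizer of $\ell$ on $[0,1]$. The \emph{critical point} is
\[
(\beta_1^c,\beta_2^c)=\left(\log(p-1)-\frac p{p-1},\ \frac{p^{p-1}}{(p-1)^p}\right).
\]
The \emph{phase transition curve} consists of the critical point and all parameters with more than one maximizer. Radin and Yin~\cite{RY} proved that this set is indeed a curve ending at the critical point (see \cite[Theorem~2]{AZ} for this normalization), but we use nothing about its shape.

By Proposition~\ref{order} below, the maximizers lie in $(0,1)$. Off the curve and at the critical point there is one, denoted $x^*$. On the rest of the curve there are two, $x_1^*<x_2^*$, and we set
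\[
D(x)=\sqrt{x(1-x)|\ell''(x)|},\qquad
\alpha=\frac{D(x_2^*)}{D(x_1^*)+D(x_2^*)}.
\]
Here is the main theorem. Its cases $(i,j)=(1,1)$, $(2,2)$ and $(1,2)$ are Theorems~4, 5 and~6 of~\cite{AZ}, respectively.

\begin{theorem}[Aristoff and Zhu]\label{main}
Let $i,j\in\{1,2\}$.

(i) Off the phase transition curve,
\[
\lim_{n\to\infty}\partial_i\partial_j\psi_n=\partial_i\partial_j\psi
=\frac{T_i'(x^*)T_j'(x^*)}{|\ell''(x^*)|}.
\]

(ii) On the curve, away from the critical point,
\[
\lim_{n\to\infty}n^{-1}\partial_i\partial_j\psi_n
=\alpha(1-\alpha)\bigl(T_i(x_1^*)-T_i(x_2^*)\bigr)\bigl(T_j(x_1^*)-T_j(x_2^*)\bigr).
\]

(iii) At the critical point, $x^*=(p-1)/p$ and
\[
\lim_{n\to\infty}n^{-1/2}\partial_i\partial_j\psi_n
=T_i'(x^*)T_j'(x^*)\,\frac{\Gamma(\frac34)}{\Gamma(\frac14)}\,\frac{2\sqrt6\,(p-1)}{p^{5/2}}.
\]
\end{theorem}

The proof also yields the limiting edge probabilities. Let $\mu=\delta_{x^*}$ if there is one maximizer, and $\mu=\alpha\delta_{x_1^*}+(1-\alpha)\delta_{x_2^*}$ if there are two.

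\begin{theorem}\label{edges}
Let $F$ be a fixed finite set of directed edges, of which $r_u$ start at node $u$. For all $\beta_1,\beta_2$,
\[
\lim_{n\to\infty}\mathbb P_n\bigl(X_{uv}=1\text{ for all }(u,v)\in F\bigr)=\prod_u\int x^{r_u}\,d\mu(x).
\]
\end{theorem}

\begin{remark}
Taking one or two edges in Theorem~\ref{edges} gives Theorems~7 and~8 of~\cite{AZ}.
\end{remark}

\section{Key Estimates}\label{estimates}

For a polynomial $f$, let
\[
S_n(f)=\sum_{k=0}^nf(k/n)\,\rho_{n,k}\,e^{n\ell(k/n)},\qquad
\rho_{n,k}=\binom nk\Bigl(\frac kn\Bigr)^k\Bigl(1-\frac kn\Bigr)^{n-k}.
\]
Let $\xi=n^{-1}\sum_vX_{1v}$. Expectations and covariances are taken under $\mathbb P_n$. The first statement is the reduction to one row from~\cite{AZ}, and it involves no approximation.

\begin{proposition}\label{rows}
The rows of $X$ are independent and identically distributed, and
\[
\psi_n=\frac1n\log S_n(1),\qquad
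\mathbb Ef(\xi)=\frac{S_n(f)}{S_n(1)},\qquad
\partial_i\partial_j\psi_n=n\Cov\bigl(T_i(\xi),T_j(\xi)\bigr).
\]
\end{proposition}

Let $M$ be the set of maximizers. Put $m=4$ at the critical point and $m=2$ elsewhere. For $c\in M$ let $b_c=-\ell^{(m)}(c)/m!$, which is positive by Proposition~\ref{order}. The second statement is the only asymptotic estimate that we need.

\begin{proposition}\label{limit}
Let $r\ge0$ be an integer. Suppose that for every $c\in M$ we have $f(x)=(x-c)^rg_c(x)$ with $g_c$ a polynomial. Then
\begin{equation}\label{key}
\lim_{n\to\infty}n^{\frac{r+1}m-\frac12}e^{-n\ell^*}S_n(f)
=\sum_{c\in M}\frac{g_c(c)}{\sqrt{2\pi c(1-c)}}\int_{\mathbb R}y^re^{-b_cy^m}\,dy.
\end{equation}
\end{proposition}

\section{Proofs}\label{proofs}

We begin with the shape of $\ell$ at its maximizers; compare \cite[Proposition~13]{AZ}.

\begin{proposition}\label{order}
The set $M$ lies in $(0,1)$ and has at most two points. For each $c\in M$ we have $b_c>0$ and
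\begin{equation}\label{taylor}
\ell(x)=\ell^*-(b_c+o(1))(x-c)^m\qquad\text{as }x\to c.
\end{equation}
At the critical point the only maximizer is $\theta=(p-1)/p$, and $b_\theta=p^5/(24(p-1)^2)$.
\end{proposition}

\begin{proof}
The derivative $\ell'(x)=\beta_1+p\beta_2x^{p-1}-\log\frac x{1-x}$ tends to $+\infty$ at $0$ and to $-\infty$ at $1$, so $M\subset(0,1)$. Let $\phi(x)=x^{p-1}(1-x)$. Its only stationary point in $(0,1)$ is its maximum point $\theta$, and
\begin{equation}\label{second}
x(1-x)\ell''(x)=p(p-1)\beta_2\phi(x)-1=\frac{\beta_2\,\phi(x)}{\beta_2^c\,\phi(\theta)}-1.
\end{equation}
Hence $\ell''$ has at most two zeros. By Rolle's theorem, three maximizers would give five zeros of $\ell'$ and four of $\ell''$. So $|M|\le2$.

Suppose that $c\in M$ and $\ell''(c)=0$. Then $\ell'''(c)=0$ too, because $c$ is a maximizer. Thus \eqref{second} has a double zero at $c$, which forces $c=\theta$ and $\beta_2=\beta_2^c$. It follows that $0=\ell'(\theta)=\beta_1-\beta_1^c$. Away from the critical point we therefore have $\ell''(c)<0$ for all $c\in M$.

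At the critical point, $\ell'(\theta)=0$, and \eqref{second} shows that $\ell''$ is negative except for a double zero at $\theta$. So $M=\{\theta\}$. Differentiating \eqref{second} twice gives
\[
\theta(1-\theta)\ell^{(4)}(\theta)=\frac{\phi''(\theta)}{\phi(\theta)}=(\log\phi)''(\theta)=-\frac{p^3}{p-1},
\]
that is, $\ell^{(4)}(\theta)=-p^5/(p-1)^2$. In every case \eqref{taylor} is now Taylor's formula.
\end{proof}

Next we prove the two statements of Section~\ref{estimates}.

\begin{proof}[Proof of Proposition~\ref{rows}]
With $\xi_u=n^{-1}\sum_vX_{uv}$, the exponent in \eqref{model} is $\sum_un(\beta_1\xi_u+\beta_2\xi_u^p)$, so the weight of $X$ factors over its rows. The possible rows with $k$ ones have total weight
\[
\binom nk e^{n(\beta_1T_1(k/n)+\beta_2T_2(k/n))}=\rho_{n,k}\,e^{n\ell(k/n)}.
\]
This gives $Z_n=S_n(1)^n$ and the law of $\xi$. The last formula follows by applying $\partial_iS_n(f)=nS_n(T_if)$ twice.
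\end{proof}

\begin{proof}[Proof of Proposition~\ref{limit}]
By \eqref{taylor}, there are disjoint closed intervals $I_c\subset(0,1)$, independent of $n$, such that $c$ is interior to $I_c$ and $\ell(x)\le\ell^*-\frac12b_c(x-c)^m$ on $I_c$. Outside these intervals, $\ell\le\ell^*-\delta$ for some $\delta>0$. Also $\rho_{n,k}\le1$, since it is a binomial probability. So the terms with $k/n\notin\bigcup_cI_c$ contribute $O(ne^{-\delta n})$ to $e^{-n\ell^*}S_n(f)$ and may be discarded.

Fix $c\in M$. For $y\in\mathbb R$, put
\[
k=\lfloor nc+n^{1-1/m}y\rfloor,\qquad x=k/n,\qquad t=n^{1/m}(x-c).
\]
Then $|t-y|\le n^{1/m-1}\le1$, and each integer $k$ comes from an interval of values of $y$ of length $n^{1/m-1}$. Hence the contribution of $I_c$ to $n^{\frac{r+1}m-\frac12}e^{-n\ell^*}S_n(f)$ is exactly
\[
\int_{\{y\,:\,x\in I_c\}}g_c(x)\,\sqrt n\,\rho_{n,k}\;t^r\,e^{n(\ell(x)-\ell^*)}\,dy.
\]
By Stirling's formula, $\sqrt n\,\rho_{n,k}=(1+o(1))/\sqrt{2\pi x(1-x)}$ uniformly for $x\in I_c$. For fixed $y$ we have $t\to y$ and $x\to c$, so $x\in I_c$ for large $n$, and $n(\ell(x)-\ell^*)\to-b_cy^m$ by \eqref{taylor}. The integrand therefore tends to
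\[
\frac{g_c(c)}{\sqrt{2\pi c(1-c)}}\,y^re^{-b_cy^m}.
\]
By the choice of $I_c$, its absolute value is at most
\[
C|t|^re^{-b_ct^m/2}\le C'e^{-|t|}\le C'e^{1-|y|},
\]
where $C$ and $C'$ do not depend on $n$ or $y$. Dominated convergence gives \eqref{key}.
\end{proof}

It remains to read off the theorems.

\begin{proof}[Proof of Theorem~\ref{free}]
For $f=1$ and $r=0$, the limit in \eqref{key} is positive and finite. Taking logarithms, $\psi_n=\ell^*+(\frac12-\frac1m)n^{-1}\log n+O(n^{-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose first that there are two maximizers, so that $m=2$. For $r=0$ the right side of \eqref{key} equals $\sum_{c\in M}f(c)/D(c)$. Dividing by the case $f=1$, we get
\begin{equation}\label{two}
\mathbb Ef(\xi)\longrightarrow\alpha f(x_1^*)+(1-\alpha)f(x_2^*)
\end{equation}
for every polynomial $f$. So $n^{-1}\partial_i\partial_j\psi_n=\Cov(T_i(\xi),T_j(\xi))$ tends to the covariance of $T_i$ and $T_j$ under the two-point law $\mu$. This is (ii).

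Now suppose that $M=\{x^*\}$, and write $b=b_{x^*}$. For $f(x)=(x-x^*)^rg(x)$ with $g$ a polynomial, the same division gives
\begin{equation}\label{one}
n^{r/m}\,\mathbb Ef(\xi)\longrightarrow g(x^*)\,\frac{\int_{\mathbb R}y^re^{-by^m}\,dy}{\int_{\mathbb R}e^{-by^m}\,dy}.
\end{equation}
The ratio of integrals is $0$ for $r=1$ and $b^{-2/m}\Gamma(\frac3m)/\Gamma(\frac1m)$ for $r=2$. Put $f_i=T_i-T_i(x^*)$. Apply \eqref{one} to $f_if_j$ with $r=2$, and to $f_i$ and $f_j$ with $r=1$. Since subtracting constants does not change a covariance,
\begin{align*}
n^{2/m-1}\partial_i\partial_j\psi_n
&=n^{2/m}\,\mathbb E[f_i(\xi)f_j(\xi)]-\bigl(n^{1/m}\,\mathbb Ef_i(\xi)\bigr)\bigl(n^{1/m}\,\mathbb Ef_j(\xi)\bigr)\\
&\longrightarrow T_i'(x^*)T_j'(x^*)\,b^{-2/m}\,\frac{\Gamma(\frac3m)}{\Gamma(\frac1m)}.
\end{align*}
For $m=4$, Proposition~\ref{order} gives $b^{-1/2}=2\sqrt6\,(p-1)/p^{5/2}$, which proves (iii). For $m=2$, we have $b^{-1}\Gamma(\frac32)/\Gamma(\frac12)=1/(2b)=1/|\ell''(x^*)|$, which is the limit in (i).

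Finally we compute $\partial_i\partial_j\psi$ at a point off the curve. As $x^*$ is the only maximizer and $\ell$ depends continuously on the parameters in the uniform norm, all maximizers for nearby parameters are close to $x^*$. They solve $\ell'=0$, and $\ell''(x^*)<0$. By the implicit function theorem, the maximizer therefore stays unique and is a smooth function of the parameters, with $\partial_jx^*=T_j'(x^*)/|\ell''(x^*)|$. Differentiating $\psi=\ell(x^*)$ and using $\ell'(x^*)=0$ gives $\partial_i\psi=T_i(x^*)$. One more derivative completes (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{edges}]
Given that a row has $k$ ones, their positions form a uniformly random $k$-subset. So $r$ specified entries all equal $1$ with conditional probability
\[
\prod_{a=0}^{r-1}\frac{k-a}{n-a}=(k/n)^r+O(n^{-1}),
\]
uniformly in $k$. By \eqref{two}, or by the case $r=0$ of \eqref{one}, every moment of $\xi$ tends to the corresponding moment of $\mu$. Independence of the rows finishes the proof.
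\end{proof}

\end{document}
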